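# Local Exact Controllability of Yih's Interface and Its Capillary Minimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two immiscible viscous fluids are driven through a periodic channel by a fixed pressure gradient, and all components of the velocity are controlled along one entire wall. We prove that this wall can return small disturbances exactly to the parallel flow with a flat interface, and we determine how long this takes. The result concerns the nonlinear free-boundary Navier–Stokes equations in two and three dimensions. For surface tension $\sigma>0$, viscosities $\mu_1,\mu_2$, and distance $h$ from the interface to the actuated wall, the minimal time is
$$T_*=2(\mu_1+\mu_2)h/\sigma .$$
In any longer time, every disturbance that is sufficiently small in a Sobolev norm can be removed. In any shorter time, there are arbitrarily small disturbances that no trajectory staying near the equilibrium removes. There is no condition on the Reynolds number, the densities, gravity, or the position of the interface. For disturbances analytic along the channel with radius $r<h$, the distance $h$ is replaced by $h-r$. If $r>h$, small disturbances can be removed in any positive time, even without surface tension.

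## 1. Introduction

### 1.1 Problem

Two viscous fluids flow one above the other through a channel. Their parallel flow with a flat interface can be unstable however small the Reynolds number is [20]. Krstic [14] showed that the velocity of one wall can suppress this instability in the linearized equations, so that disturbances decay exponentially. In coating and coextrusion, however, the layers obey nonlinear equations and spend a limited time in the channel. We ask whether the wall can make the interface exactly flat, with both fluids back at equilibrium, and how soon.

### 1.2 Literature

The closest work is [14]. It treats the linearized two-dimensional channel with positive surface tension and fixed flux, under a restriction on the interface position. It finds that short interfacial waves relax at a rate linear in the wavenumber, and it isolates one eigenvalue at which controllability might fail. These two findings are the starting point here. A linearized diffuse-interface model is stabilized in [15].

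The uncontrolled two-phase equations are locally well posed and smooth their data analytically [19]. For a bubble actuated on its own surface, Court obtained stabilization at zero Reynolds number [9] and approximate controllability of a linear model [10]. Local exact controllability of a multidimensional free boundary is known for inviscid water waves [3] and for a Stefan problem with surface tension [12]. Both results hold in arbitrarily short time. We know of no published exact controllability theorem for the two-phase Navier–Stokes equations.

Positive minimal times are known for linear degenerate parabolic equations of Grushin type [5, 6]. They come from a balance between the decay of a mode and its distance from the control, and analyticity of the data relaxes them [6]. The same kind of balance appears here.

### 1.3 This Paper

A heuristic gives the threshold. An interfacial wave of large wavenumber $\alpha$ decays like $e^{-c\alpha t}$, where $c=\sigma/(2(\mu_1+\mu_2))$. Wall motion reaches it attenuated by $e^{-\alpha h}$. The wall can therefore cancel all such waves once $ct>h$. The paper proves that this count is exact for the nonlinear equations.

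Several tools are borrowed. The domain is flattened as in [4], and the exponential weights follow [1] in space and [11] in time. The linear controls come from the flatness method [18], with wall stresses as outputs as in [7]. The time iteration descends from [16, 2, 17], combined with the loss of analyticity radius familiar from Newton schemes. A temporary shear is used in the manner of Coron's return method [8]. All estimates specific to the two-fluid problem are proved below.

### 1.4 Contributions

- *Exact controllability with a sharp time.* Theorem 1 proves local exact controllability of the nonlinear channel above $T_*$ and its failure below $T_*$. The time depends only on the viscosities, the surface tension, and the thickness of the actuated layer.

The proof has three main parts.

- *The wait is needed only once.* The usual passage from linear to nonlinear controllability corrects the error on shorter and shorter intervals, which a minimal time seems to forbid. We use functions whose radius of analyticity at height $y$ is $R-y$. Multiplication preserves this class, and rapid steering preserves it up to an arbitrarily small loss in $R$.
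- *Steering needs no spectral hypothesis.* We switch off the stresses on the unactuated wall and solve the equations upward. One scalar condition per wavenumber remains, and a weak shear makes it solvable for all parameters.
- *The obstruction survives the nonlinearity.* A small trajectory that reaches equilibrium early must have started from an interface with a definite radius of analyticity. This excludes all trajectories in a fixed ball, including those much larger than their initial state.

## 2. Two-Fluid Channel on a Fixed Domain

Let $n\in\{2,3\}$, let $\mathbb T$ be a rectangular torus of dimension $n-1$, and let $\Omega=\mathbb T\times(0,1)$, with coordinates $(x,y)$. Fluid 1 lies below the graph $y=d+\eta(t,x)$ and fluid 2 above it. The density $\rho$ and viscosity $\mu$ equal $\rho_j,\mu_j>0$ in fluid $j$. With $Du$ the symmetric gradient and $\mathsf T=-pI+2\mu Du$, the equations are
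$$
\begin{aligned}
&\rho(\partial_tu+u\cdot\nabla u)-\operatorname{div}\mathsf T=Pe_1-\rho Ge_n,\qquad \operatorname{div}u=0,\\
&[u]=0,\qquad [\mathsf T]N=\sigma\mathcal K N,\qquad \partial_t\eta=u\cdot N\qquad\text{on the interface},\\
&u|_{y=0}=0,\qquad u|_{y=1}=u_c .
\end{aligned}\tag{1}
$$
Here $N=(-\nabla\eta,1)$, $\mathcal K=-\operatorname{div}\big(\nabla\eta/\sqrt{1+|\nabla\eta|^2}\big)$, and brackets denote the upper minus the lower value. The pressure $p$ is periodic, and $u_c$ is the control. The constants $0<d<1$, $P\ge0$, $G\in\mathbb R$ and $\sigma\ge0$ are arbitrary. Set
$$h=1-d,\qquad c=\frac{\sigma}{2(\mu_1+\mu_2)} .$$
Our $\mu_j$ and $\sigma$ are $\mu_j/\mathrm{Re}$ and $\Sigma$ in [14]. We fix the mean pressure gradient, whereas [14] fixes the flux.

The equilibrium is $\eta=0$, $u=U(y)e_1$, where $(\mu U')'=-P$ and $U(0)=U(1)=0$. From now on we use the frame moving with speed $U(d)$. In this frame the profile is $W=U-U(d)$.

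Write $\xi$ for the wave vector in $x$, and put $\alpha=|\xi|$ and $\langle\xi\rangle=1+\alpha$. Fix a smooth function $\chi_0$ equal to one near zero and supported within $\frac12\min(d,h)$ of zero. Define
$$\bar\eta_\xi(y)=\eta_\xi\,\chi_0(\langle\xi\rangle(y-d)),\quad \Phi=(x,y+\bar\eta),\quad a=\nabla\bar\eta,\quad J=1+a_n,\quad A=J^{-1}\nabla\Phi .$$
The state is $X=(v,\eta)$, where
$$u\circ\Phi=AV,\qquad V=We_1+v .$$
The field $v$ is solenoidal and continuous across $y=d$. It vanishes at $y=0$ and equals $u_c$ at $y=1$. On the interface, $u\cdot N=v_n(d)$.

Test fields are transformed in the same way. With $D_\Phi f$ the symmetric part of $\nabla f(\nabla\Phi)^{-1}$, put
$$
\begin{aligned}
\langle\mathcal M(X),w\rangle={}&\int_\Omega\rho\big\{J\partial_t(AV)+(V-\partial_t\bar\eta\,e_n)\cdot\nabla(AV)\big\}\cdot Aw\\
&+\int_\Omega\big(2\mu J\,D_\Phi(AV):D_\Phi(Aw)-Pw_1\big)+\int_{\mathbb T}\big(\sigma\mathcal K+(\rho_1-\rho_2)G\eta\big)w_n(d).
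\end{aligned}\tag{2}
$$
For pairs $g=(\ell,k)$, write $g\doteq g'$ if the second components agree and the first agree on solenoidal test fields vanishing at the walls. The variational form of (1) is
$$\mathcal N(X):=\big(\mathcal M(X),\ \partial_t\eta-v_n(d)\big)\doteq0 .\tag{3}$$
We have $\mathcal N(0)=0$, and we write $L=D\mathcal N(0)$ and $Q=\mathcal N-L$. A state is *clamped* if $v$ vanishes at both walls.

## 3. Spaces and Main Result

### 3.1 Controllability theorem

Let $\tau$ be dual to $t$, and put
$$\Lambda=\langle\xi\rangle+|\tau|^{1/2},\qquad \varpi=\langle\xi\rangle+|\tau| .$$
For functions of $y$, let $|f|_1=\Lambda\|f\|_{L^2}+\|f'\|_{L^2}$, and let $|\cdot|_{-1}$ be the dual norm over $H_0^1(0,1)$. Then
$$\|f\|_{L^\infty}\le C\Lambda^{-1/2}|f|_1 .\tag{4}$$
For a Fourier coefficient of $X=(v,\eta)$ or $g=(\ell,k)$, set
$$|X|=|v|_1+\langle\xi\rangle^{1/2}\varpi|\eta|,\qquad |g|_*=|\ell|_{-1}+\langle\xi\rangle^{1/2}|k| .$$

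**Definition 1 (Trajectories and initial states).** The space $E$ consists of real pairs $X$ with $\operatorname{div}v=0$, $v|_{y=0}=0$, $\int\eta\,dx=0$, and
$$\|X\|^2=\sum_\xi\int_{\mathbb R}\langle\xi\rangle^{10}\varpi^{4/3}\,|\widehat X(\tau,\xi)|^2\,d\tau<\infty .\tag{5}$$
The space $F$ of sources with $\int k\,dx=0$ is normed in the same way, using $|\cdot|_*$. On a time interval $I$ we use the restriction spaces $E(I)$ and $F(I)$. A *solution* is an element of $E(I)$ with $|a|\le\frac12$ that satisfies (3). Its control is $v|_{y=1}$.

For $r\ge0$, the space $\mathcal D_r$ consists of real clamped states $(v_0,\eta_0)$ with $v_0\in H^1(\Omega)$ solenoidal, $\int\eta_0\,dx=0$, and
$$\|X_0\|_{\mathcal D_r}^2=\sum_\xi e^{2r\alpha}\langle\xi\rangle^{40}\Big(\|v_{0,\xi}\|_{H^2(0,d)}^2+\|v_{0,\xi}\|_{H^2(d,1)}^2+|\eta_{0,\xi}|^2\Big)<\infty .$$

Thus $E$ and $\mathcal D_0$ are Sobolev spaces of finite order, and $v$, $\eta$, $\partial_t\eta$ are continuous in time. The orders in $x$ are not optimized.

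**Theorem 1 (The wall removes small disturbances after a capillary wait, and not before).** *Let $r\ge0$ and $T>0$.*

*(i) Controllability. Suppose $\sigma\ge0$ and $r+cT>h$, and let $0<T'<T$. There are $\varepsilon,C,\vartheta>0$ such that every $X_0$ with $\|X_0\|_{\mathcal D_r}\le\varepsilon$ admits a solution $X\in E(0,T)$ with*
$$X(0)=X_0,\qquad X(T)=0,\qquad \|X\|\le C\|X_0\|_{\mathcal D_r}^{\vartheta},$$
*whose control vanishes on $[0,T']$.*

*(ii) Obstruction. Suppose $\sigma>0$ and $r+cT<h$. There are $\varepsilon_0>0$ and a sequence of initial states tending to zero in $\mathcal D_r$, none of which admits a solution with $X(T)=0$ and $\|X\|\le\varepsilon_0$.*

Call the channel *locally controllable in time $T$* if, for every $\varepsilon_0>0$, all sufficiently small states in $\mathcal D_0$ are joined to zero in time $T$ by solutions of norm at most $\varepsilon_0$. For $\sigma>0$, Theorem 1 says that this holds when $T>T_*=h/c$ and fails when $T<T_*$. In that case small solutions are also uniquely determined by their initial state and control (Proposition 3).

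### 3.2 Radius of analyticity depending on time and height

Given a smooth function $\varphi(t,y)$, multiply the $\xi$-th coefficients of $v$ and $\ell$ by $e^{\alpha\varphi(t,y)}$, and those of $\eta$ and $k$ by $e^{\alpha\varphi(t,d)}$. Taking the above norms of the result defines $\|\cdot\|_\varphi$ and the spaces $E^\varphi(I)$, $F^\varphi(I)$. A subscript $0$ on a space means that the weighted function extends by zero to the left of $I$, with the corresponding norm.

We use three standard facts about Sobolev spaces in $t$.

- **(F1)** Multiplication by functions $m_\xi(t,y)$ whose derivatives of order $j\le3$ are $O(\langle\xi\rangle^j)$ is bounded, by interpolation between integer orders. Hence $\varphi_1\le\varphi_2$ implies $\|\cdot\|_{\varphi_1}\le C\|\cdot\|_{\varphi_2}$. The constant is polynomial in $|I|^{-1}$ and in bounds for the derivatives of the weights.
- **(F2)** For $\frac12<s<\frac32$, Hilbert-valued $H^s$ functions on adjacent intervals can be joined if their values match. Hence trajectories can be joined if $v$, $\eta$, $\partial_t\eta$ match.
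- **(F3)** A piecewise $H^1$ function with bounded support belongs to $H^{5/12}$.

Below, $C$ and $m$ are constants that may change from line to line. The parameter $\delta>0$ is small, and $C_\delta$ denotes a constant of the form $\exp(\delta^{-m})$, with $m$ independent of $\delta$.

**Lemma 1 (The nonlinearity respects every nonnegative radius).** *Let $\varphi\ge0$ and $|\partial_y\varphi|\le1$. Let $B\ge2$ bound $|I|$, $|I|^{-1}$, and the derivatives of $\varphi$ of orders one to five.*

*(i) The map $\mathcal N:E^\varphi(I)\to F^\varphi(I)$ is analytic and bounded by $B^m$ on a complex ball of radius $B^{-m}$. So is $(X,Y)\mapsto\mathcal N(X+Y)-\mathcal N(X)$, from $E^\varphi\times E_0^\varphi$ to $F_0^\varphi$. In particular,*
$$\|Q(X)-Q(X')\|_\varphi\le B^m\big(\|X\|_\varphi+\|X'\|_\varphi\big)\|X-X'\|_\varphi .\tag{6}$$
*This remains true, uniformly in $K$, if the exponent $\alpha\varphi$ is replaced by $\alpha\varphi+\min(\alpha,K)\varphi_1$, where $\varphi_1$ satisfies the same hypotheses.*

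*(ii) Let $\|X\|_\varphi^+$ be the $\ell^2_\xi$ norm of $\langle\xi\rangle^{16}e^{\alpha\varphi}X_\xi$ in $H^2\big(I;H^2(0,d)\times H^2(d,1)\times\mathbb C\big)$, and suppose it is small. Then $(\mathcal M(X),0)$ and $Q(X)$, extended by zero outside $I$, have $F^\varphi$ norms $O(\|X\|_\varphi^+)$ and $O((\|X\|_\varphi^+)^2)$, respectively.*

The proof is in the appendix.

## 4. Linear Estimates Across the Fluids

### 4.1 Resolvent and capillary mode

Let $\delta_d$ be the Dirac mass at $y=d$, and put $\mathcal Sv=\rho\partial_tv-\operatorname{div}(2\mu Dv)$. Linearizing (2) gives $L=L^0+L^1$, where
$$L^0X=\big(\mathcal Sv+\sigma\alpha^2\eta\,\delta_de_n,\ \partial_t\eta-v_n(d)\big).$$
The second component of $L^1X$ is zero. With $b=W(a_1e_n-a_ne_1)$, its first component acts on $w$ by
$$
\begin{aligned}
&\int_\Omega\rho\big(\partial_tb+W\partial_1(v+b)+(v_n-\partial_t\bar\eta)W'e_1\big)\cdot w\\
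&\quad+\int_\Omega\big(2\mu Db:Dw+\mu W'(a*\nabla w+\nabla a*w)\big)+(\rho_1-\rho_2)G\int_{\mathbb T}\eta\,w_n(d),
\end{aligned}\tag{7}
$$
where $*$ denotes bilinear expressions with constant coefficients.

Fix $\xi$. Replace $\partial_t$ by $\lambda\in\mathbb C$, and replace $|\tau|$ by $|\lambda|$ in the norms. Since $W(d)=0$, we have $|W|\le C/\langle\xi\rangle$ on the support of $\bar\eta_\xi$. Hence $a$, $\nabla b$ and $\langle\xi\rangle^{-1}\nabla a$ have $L^2$ norms at most $C\langle\xi\rangle^{1/2}|\eta|$. Estimating (7) term by term gives
$$|L^1X|_*\le C\Lambda^{-1}|X| .\tag{8}$$
This also holds with a weight $e^{\alpha\varphi(y)}$, $|\varphi'|\le1$, because the weight varies by a bounded factor on that support.

**Definition 2 (Admissible radius).** A smooth function $\varphi(y)$ is *$\delta$-admissible* if $|\varphi'|\le1-\delta$ and $\varphi'=0$ within distance $2\delta$ of $0$, $d$ and $1$. A function $\varphi(t,y)$ is $\delta$-admissible on $I$ if it is affine in $t$ and $\varphi(t,\cdot)$ is $\delta$-admissible for all $t\in I$. Its *speed* is $\partial_t\varphi(t,d)$.

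The function $R-y$ lies within $C\delta$ of a $\delta$-admissible function whose derivatives are bounded by powers of $1/\delta$.

To localize solenoidal fields we use
$$\Pi_\zeta v=\zeta v+i\alpha^{-2}\zeta'v_n\,(\xi,0),\qquad \zeta=\zeta(y),$$
with $\Pi_\zeta v=\zeta v$ when $\xi=0$. This operator preserves $\operatorname{div}v=0$.

**Lemma 2 (Influence decays across a fluid at almost the rate $\alpha$).** *Fix $B\ge2$. There is $\gamma$, independent of $\delta$, such that whenever*
$$\operatorname{Re}\lambda\ge-B\alpha-\delta|\operatorname{Im}\lambda|,\qquad|\lambda+c\alpha|\ge\alpha/B,\qquad|\lambda|+\alpha\ge\gamma,\tag{9}$$
*the equation $LX\doteq g$ has a unique clamped solution, holomorphic in $\lambda$. For every $\delta$-admissible $\varphi(y)$,*
$$|e^{\alpha\varphi}X|\le C_\delta\,|e^{\alpha\varphi}g|_* .\tag{10}$$

*Proof.* *Without weight.* For clamped solenoidal $v$, we have $2\|Dv\|_{L^2}^2=\alpha^2\|v\|_{L^2}^2+\|v'\|_{L^2}^2$. Also $|\arg(\lambda+B\alpha)|\le3\pi/4$, and $B\alpha/\Lambda^2$ is small when $\gamma$ is large. Thus $|\langle\mathcal Sv,v\rangle|\ge|v|_1^2/C$. By Lax–Milgram, $\mathcal S$ has a uniformly bounded inverse on clamped solenoidal fields. This does not use the middle condition of (9).

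Put $v^\sharp=\mathcal S^{-1}(\delta_de_n)$. By (4), $|v^\sharp|_1\le C\Lambda^{-1/2}$ and $|v_n^\sharp(d)|\le C/\Lambda$. The equation $L^0X\doteq(\ell,k)$ becomes
$$v=\mathcal S^{-1}\ell-\sigma\alpha^2\eta\,v^\sharp,\qquad\big(\lambda+\sigma\alpha^2v_n^\sharp(d)\big)\eta=k+(\mathcal S^{-1}\ell)_n(d).\tag{11}$$
The coefficient of $\eta$ has modulus at least $|\lambda|/2$ when $|\lambda|\ge C_1\alpha$, for a suitable $C_1$.

If $|\lambda|\le C_1\alpha$, then $\alpha$ is large. Consider the field $(i\xi\psi'/\alpha^2,\psi)$ with
$$\psi=(1+\alpha|y-d|)e^{-\alpha|y-d|}.$$
It solves the steady two-fluid Stokes equations on the line with force $2(\mu_1+\mu_2)\alpha\,\delta_de_n$. Cutting it off near the walls and restoring $\rho\lambda v$ leaves a residual of size $O(\alpha^{-1/2})$ in $|\cdot|_{-1}$. By (4), the correction has trace $O(\alpha^{-1})$. Therefore
$$\sigma\alpha^2v_n^\sharp(d)=c\alpha+O(1).\tag{12}$$
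In both cases the coefficient in (11) has modulus at least $\varpi/C$. So $L^0$ has a uniformly bounded inverse. By (8), so does $L$ when $\gamma$ is large.

*With weight.* If $\alpha\le\delta^{-5}$, the weight varies by a factor at most $C_\delta$, and (10) follows. Let $\alpha>\delta^{-5}$, and let all norms in the rest of the proof carry the weight. We claim that $\mathcal Sv\doteq\ell$ implies
$$|v|_1\le C\delta^{-2}|\ell|_{-1}.\tag{13}$$

Take a partition of unity in $y$ with five members $\zeta$, each with $\|\zeta\|_{C^2}\le C\delta^{-2}$. Three are supported near $0$, $d$, $1$, where $\varphi$ is constant. The other two are compactly supported inside the layers. Then $\mathcal S\Pi_\zeta v\doteq\ell_\zeta$, where
$$\langle\ell_\zeta,w\rangle=\langle\ell,\Pi_\zeta w\rangle+\langle\mathcal S\Pi_\zeta v,w\rangle-\langle\mathcal Sv,\Pi_\zeta w\rangle .$$
This functional involves $w$ only on the support of $\zeta$. In the difference of the last two terms, everything without a derivative of $\zeta$ cancels. Hence
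$$|\ell_\zeta|_{-1}\le C|\ell|_{-1}+C\delta^{-2}\alpha^{-1}|v|_1 .\tag{14}$$
For the first three members, the unweighted estimate gives $|\Pi_\zeta v|_1\le C|\ell_\zeta|_{-1}$.

For the other two, the equation holds on the whole line with constant coefficients. Thus
$$\mu\,\Pi_\zeta v=(\beta^2-\partial_y^2)^{-1}\big(I+\nabla(\alpha^2-\partial_y^2)^{-1}\operatorname{div}\big)\ell_\zeta,\qquad\beta^2=\alpha^2+\rho\lambda/\mu .$$
Condition (9) gives $\operatorname{Re}\beta^2\ge\alpha^2-C\alpha-\delta|\operatorname{Im}\beta^2|$. It follows that $|\beta|\asymp\Lambda$, that $\operatorname{Re}\beta\ge|\beta|/2$, and that $(1+\delta^2)(\operatorname{Re}\beta)^2\ge\alpha^2-C\alpha$. Consequently
$$\operatorname{Re}\beta-(1-\delta)\alpha\ge\delta\Lambda/C .$$

The kernel of $(\beta^2-\partial_y^2)^{-1}$ is $e^{-\beta|y|}/(2\beta)$. Extend $\varphi$ to the line by constants. By Young's inequality, $\partial_y^j(\beta^2-\partial_y^2)^{-1}$ has norm at most $C\delta^{-1}|\beta|^{j-2}$ on weighted $L^2$, for $j=0,1,2$. The same holds with $\alpha$ in place of $\beta$. Write $\ell_\zeta=\Lambda f_0+\partial_yf_1$, with $f_0,f_1$ of weighted $L^2$ norm at most $C|\ell_\zeta|_{-1}$. Then $|\Pi_\zeta v|_1\le C\delta^{-2}|\ell_\zeta|_{-1}$.

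Summing over $\zeta$ and absorbing the last term of (14) proves (13). By (11), the weighted inverse of $L^0$ has norm at most $C\delta^{-4}$. Since $\alpha>\delta^{-5}$, (8) allows $L^1$ to be absorbed. ∎

The next lemma recovers the branch found in [14, Lemma 7].

**Lemma 3 (Capillary mode).** *For large $\alpha$ there is a clamped solution $e^{\lambda_\xi t+i\xi\cdot x}(v_\xi,1)$ of $LX\doteq0$ with $\lambda_\xi=-c\alpha+O(1)$. The $H^2$ norm of $v_\xi$ in each layer is $O(\alpha^m)$.*

*Proof.* For $|\lambda+c\alpha|\le\alpha$, solve the momentum equation with $\eta=1$. By (8), its solution is holomorphic in $\lambda$ and satisfies $|v+\sigma\alpha^2v^\sharp|_1\le C\alpha^{1/2}$. By (4) and (12), $\lambda-v_n(d)=\lambda+c\alpha+O(1)$. Rouché's theorem gives a zero $\lambda_\xi=-c\alpha+O(1)$. The ordinary differential equations in each layer, written out in (16) below, give the $H^2$ bound. ∎

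### 4.2 Radii that change with time

**Proposition 1 (A slow radius propagates forward, a fast one backward).** *Let $\varphi$ be $\delta$-admissible on a compact interval $I$, with speed $c'\ne c$.*

*(i) If $c'<c$, each $g\in F_0^\varphi(I)$ determines a unique clamped $X\in E_0^\varphi(I)$ with $LX\doteq g$. The solution vanishes as long as $g$ does, and*
$$\|X\|_\varphi\le C\|g\|_\varphi .\tag{15}$$
*If $\varphi=\varphi_0(y)-t$ and $|I|\le1$, one can take $C=C_\delta$.*

*(ii) If $c'>c$, there is $\alpha_0$ such that (15) holds for each Fourier coefficient with $\alpha\ge\alpha_0$, provided $LX\doteq g$ and $X$ is clamped and supported in a fixed compact part of the interior of $I$.*

*The constants depend on $\varphi$ only through $\delta$, $c'$, and bounds on its derivatives.*

The proof, by freezing the weight in time, is in the appendix.

## 5. Exact Steering of the Linearized Channel

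### 5.1 Solving upward from the unactuated wall

Define the Couette profile $\Theta$ by $\Theta(0)=0$ and $\mu\Theta'=\mu_1$. For every $s$, the pair $(s\Theta e_1,0)$ is a steady solution. Let $L_s$ be the linearization there. It is given by (7) with $W_s=W+s\Theta$ in place of $W$. Hence $|(L_s-L)X|_*\le Cs|X|$ for $0\le s\le1$, also with weights. By a Neumann series, Lemma 2 and the last assertion of Proposition 1(i) hold for $L_s$ when $0<s\le1/C_\delta$. We assume this bound throughout the section.

The Eulerian velocity perturbation is
$$\tilde u=v-\partial_y(W_s\bar\eta)e_1+\partial_1(W_s\bar\eta)e_n .$$
For $\xi\ne0$, put $\psi=\tilde u_n$ and $\mathbb E=\partial_y^2-\alpha^2$. If $n=3$, also put $\omega=\tilde u\cdot\xi^\perp/\alpha$; if $n=2$, omit $\omega$. These functions determine $\tilde u$. The equation $L_sX\doteq0$ becomes the Orr–Sommerfeld and Squire equations in each layer,
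$$
\begin{aligned}
\mu\mathbb E^2\psi&=\rho(\partial_t+i\xi_1W_s)\mathbb E\psi-i\xi_1\rho W_s''\psi,\\
\mu\mathbb E\omega&=\rho(\partial_t+i\xi_1W_s)\omega+\rho W_s'\,(\xi_1^\perp/\alpha)\,\psi,
\end{aligned}\tag{16}
$$
with the transmission conditions
$$[\tilde u]=-[W_s']\eta\,e_1,\qquad[(-\tilde pI+2\mu D\tilde u)e_n]=\big(\sigma\alpha^2+(\rho_1-\rho_2)G\big)\eta\,e_n,\tag{17}$$
and the kinematic condition
$$(\partial_t-\lambda_0)\eta=\psi(d),\qquad\lambda_0=-i\xi_1sd .\tag{18}$$
The pressure is given by $\alpha^2\tilde p=\mu\mathbb E\psi'-\rho(\partial_t+i\xi_1W_s)\psi'+i\xi_1\rho W_s'\psi$.

For $\mathbf f=(\psi,\mathbb E\psi,\omega)$, system (16) reads
$$\mathbf f''=\big(\alpha^2+\mathsf B_0(y)+\mathsf B_1\partial_t\big)\mathbf f,\qquad|\mathsf B_0|\le C\langle\xi\rangle,\quad|\mathsf B_1|\le C .\tag{19}$$
Conditions (17) express the Cauchy data $(\mathbf f,\mathbf f')$ above the interface through those below it and $\eta$. The expressions have order at most one in $\partial_t$ and coefficients $O(\langle\xi\rangle^m)$. Cauchy data at $y=0$ are called *no-slip* if $\psi=\psi'=\omega=0$.

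For $\xi=0$, both $\eta$ and $v_n$ vanish. The horizontal velocity $\mathbf f$ solves $\mu\mathbf f''=\rho\partial_t\mathbf f$, with $\mathbf f(0)=0$ and $[\mathbf f]=[\mu\mathbf f']=0$. This is again of the form (19), and there is no kinematic condition.

For a function of time and a number $M$, write $f\prec M$ if
$$|\partial_t^jf|\le C_\delta\,e^{C\delta\alpha}M\,\delta^{-mj}(j!)^{3/2}\qquad\text{for all }j\ge0,$$
with constants independent of $\xi$ and $s$. This relation absorbs powers of $\langle\xi\rangle$. It is stable under differentiation and under multiplication by Gevrey cutoffs of order $3/2$ on intervals of length comparable to $\delta$.

**Lemma 4 (Crossing a distance $l$ costs $e^{\alpha l}$).** *Cauchy data $z\prec M$ at height $y_0$ determine a unique solution of (19) in that layer that is Gevrey of order $3/2$ in time. It depends on $z$ locally in time, and $(\mathbf f,\mathbf f')(y)\prec Me^{\alpha|y-y_0|}$.*

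*Proof.* Replace $\partial_t$ by $\lambda$. Then $|\mathbf f''|\le\beta^2|\mathbf f|$, where
$$\beta=(\alpha^2+C\langle\xi\rangle+C|\lambda|)^{1/2}\le\alpha+C+C|\lambda|^{1/2}.$$
Apply Gronwall's inequality to $\beta|\mathbf f|+|\mathbf f'|$. The propagator $\mathsf H(y,\lambda)=\sum_j\mathsf H_j(y)\lambda^j$ is entire and bounded by $C\langle\xi\rangle\exp(\alpha|y-y_0|+C|\lambda|^{1/2})$. Cauchy's inequalities give
$$|\mathsf H_j(y)|\le\langle\xi\rangle e^{\alpha|y-y_0|}C^{j+1}(j!)^{-2}.$$
The solution is $\sum_j\mathsf H_j(y)\partial_t^jz$. Its bound follows from $(i+j)!\le2^{i+j}i!\,j!$ and $\sum_j(C\delta^{-m})^j(j!)^{-1/2}\le C_\delta$.

If the Cauchy data vanish, integrate (19) twice and iterate $j$ times. This bounds the solution by $C(\xi,\delta)^{j+1}(j!)^{3/2}/(2j)!$, which tends to zero. ∎

In particular, $\psi(d)=\mathsf b(\partial_t)z$ for no-slip data $z$ at $y=0$, where $\mathsf b(\lambda)$ is an entire row vector.

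We also need a bound in the other direction. On $(0,\delta)$ we have $\tilde u=v$, and incompressibility bounds $\psi$ in $H^2$ by $C\langle\xi\rangle\|v\|_{H^1}$. Equations (16) then give
$$|z|\le\delta^{-m}\langle\xi\rangle^m\big(\|v\|_{H^1(0,\delta)}+\|\partial_tv\|_{H^1(0,\delta)}\big).\tag{20}$$

### 5.2 Bringing the interface to rest

**Lemma 5 (A weak shear makes every interfacial mode reachable).** *There is $\nu\ge1$ such that, for each $\xi\ne0$, some no-slip vector $z_*$ satisfies*
$$\mathsf b(\lambda_0)z_*=1,\qquad|z_*|\le C_\delta\,s^{-\nu}e^{-\alpha(d-C\delta)} .$$

*Proof.* The statement concerns only the lower layer and does not involve $\sigma$, so we may take $\sigma=1$. For $\alpha\ge\gamma$, Lemma 2 then applies at the imaginary point $\lambda_0$. Solve $L_sX\doteq(0,-1)$ there. The solution satisfies (16), and $\psi(d)=v_n(d)-\lambda_0\eta=1$. Use (10) with $\varphi$ within $C\delta$ of $-y$, and then (20). The Cauchy data at $y=0$ have the required bound.

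Finitely many $\xi$ remain. At $\lambda_0$, the equation for $\psi$ on $(0,d)$ is
$$\mu_1\mathbb E^2\psi=i\xi_1\rho_1\big(\widetilde W\mathbb E\psi-\widetilde W''\psi\big),\qquad\widetilde W=W+s(y-d).$$
So the restriction of $\mathsf b(\lambda_0)$ to no-slip vectors is entire in $s$. It suffices to show that it is not identically zero, since its norm is then at least $s^\nu$ for some $\nu$ and all small $s>0$.

For large $s$ we have $\widetilde W<0$ on $[0,d)$, and $\widetilde W''=-P/\mu_1\le0$. We now argue as in [14, Proposition 1]. Suppose $\psi$ and $\psi'$ vanish at both $0$ and $d$. Multiplying the equation by $\bar\psi$, integrating, and taking imaginary parts gives
$$\xi_1\int_0^d\Big(\widetilde W\big(|\psi'|^2+\alpha^2|\psi|^2\big)+\tfrac12\widetilde W''|\psi|^2\Big)dy=0 .$$
Thus $\psi=0$ if $\xi_1\ne0$. If $\xi_1=0$, the same pairing gives $\mathbb E\psi=0$, and again $\psi=0$. The boundary value problem is therefore solvable with $\psi(0)=\psi'(0)=\psi'(d)=0$ and $\psi(d)=1$. Hence the restricted row is nonzero for large $s$. ∎

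Write $\|\cdot\|_R$ for the norm with radius $\varphi=R-y$.

**Proposition 2 (Linear steering in time $O(\delta)$ loses radius $O(\delta)$).** *Let $g$ be supported in $2\delta\le t\le3\delta$, with $\|g\|_R<\infty$. There is $Y$ supported in $2\delta\le t\le6\delta$, with solenoidal velocity vanishing at $y=0$, such that*
$$L_sY\doteq g,\qquad\|Y\|_{R-C\delta}\le C_\delta\,s^{-\nu}\|g\|_R .$$

*Proof.* Fix $\xi$, and let $M$ be $e^{-R\alpha}$ times the norm of the $\xi$-th coefficient of $g$. Let $Y^f=(v^f,\eta^f)$ be the clamped causal solution of $L_sY^f\doteq g$. By Proposition 1(i), it satisfies the asserted bound on $[0,6\delta]$.

*Free motion.* For $4\delta\le t\le6\delta$, move the contour in the Laplace representation of $Y^f$ to
$$\lambda=2\gamma+\alpha-\delta|\tau|+i\tau .$$
The region crossed satisfies (9). For $t'\in[2\delta,3\delta]$, we have $|e^{\lambda(t-t')}|\le Ce^{4\delta\alpha-\delta^2|\tau|}$ on this contour. Differentiate under the integral, and use (10) and $\alpha^j\le j!\,\delta^{-j}e^{\delta\alpha}$. This gives $e^{-\alpha y}v^f\prec M$ in $H^1(0,1)$, and $\eta^f\prec Me^{\alpha d}$. By (20), the Cauchy data of $Y^f$ at $y=0$ satisfy $z^f\prec M$.

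*Lower layer and interface.* Choose Gevrey functions $\chi$ and $\chi_*$ of order $3/2$ as follows. The function $\chi$ equals one for $t\le9\delta/2$ and zero for $t\ge5\delta$. The function $\chi_*$ is supported in $(5\delta,6\delta)$ and has integral one. For $t\ge4\delta$, solve in the lower layer with the data
$$z=\chi z^f-\eta_\infty\,\chi_*e^{\lambda_0t}z_*,\qquad\eta_\infty=e^{-4\delta\lambda_0}\eta^f(4\delta)+\int_{4\delta}^{5\delta}e^{-\lambda_0t}\,\mathsf b(\partial_t)(\chi z^f)\,dt .$$
Lemma 4 gives $\eta_\infty\prec Me^{\alpha d}$, so Lemma 5 gives $z\prec s^{-\nu}M$.

Define $\eta$ by (18), with $\eta(4\delta)=\eta^f(4\delta)$. Termwise integration by parts gives
$$\int e^{-\lambda_0t}\,\mathsf b(\partial_t)\big(\chi_*e^{\lambda_0t}z_*\big)\,dt=\mathsf b(\lambda_0)z_*=1 .$$
Hence $\eta$ vanishes after the support of $\chi_*$, and $\eta\prec s^{-\nu}Me^{\alpha d}$. For $\xi=0$, simply take $z=\chi z^f$.

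*Upper layer.* Obtain the Cauchy data above the interface from (17), and apply Lemma 4 again. In both layers,
$$(\mathbf f,\mathbf f')(y)\prec s^{-\nu}Me^{\alpha y}.$$
The same bound holds for $v$ and $\partial_yv$. By locality and uniqueness in Lemma 4, this solution equals $Y^f$ on $[4\delta,9\delta/2]$ and vanishes near $6\delta$. Joining the two gives $Y$. Multiply by $e^{\alpha(R-C\delta-y)}$, sum over $\xi$, and take the real part. ∎

## 6. Nonlinear Channel

### 6.1 Waiting

**Proposition 3 (Small solutions gain radius at every speed below $c$).** *Let $\varphi\ge0$ be admissible on $[0,T]$, with speed below $c$ and $\varphi(0,\cdot)\le r$. There is a bounded linear map $X_0\mapsto X^0$ from $\mathcal D_r$ to clamped elements of $E^\varphi$, with $X^0(0)=X_0$ and the following property. For small $X_0\in\mathcal D_r$ and small $Y\in E_0^\varphi$, there is a clamped $Z\in E_0^\varphi$ such that $X=X^0+Y+Z$ is a solution and*
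$$\|X\|_\varphi\le C\big(\|X_0\|_{\mathcal D_r}+\|Y\|_\varphi\big).$$
*Two solutions that are small in $E^\varphi$ and have the same initial state and control coincide. If $\sigma>0$, this applies with $\varphi=0$.*

*Proof.* Choose $B$ with $\varphi\le r+Bt$, and set
$$X^0_\xi(t)=e^{-B\alpha t}\Big(v_0,\ \eta_0+t\big(v_{0,n}(d)+B\alpha\eta_0\big)\Big)_\xi .$$
Then $\|X^0\|_\varphi^+\le C\|X_0\|_{\mathcal D_r}$, and the kinematic residual vanishes at $t=0$. By Lemma 1(ii) and (F2), $\mathcal N(X^0)$ belongs to $F_0^\varphi$, with norm $O(\|X_0\|_{\mathcal D_r})$. The equation for $Z$ is
$$LZ\doteq-\mathcal N(X^0)-LY-\big(Q(X^0+Y+Z)-Q(X^0)\big).$$
Proposition 1(i) and Lemma 1(i) solve it by contraction.

The difference of two solutions with the same data is clamped, and it belongs to $E_0^\varphi$ by (F2). The same estimates show that it vanishes. ∎

### 6.2 One correction

**Proposition 4 (One correction raises the error to the power $3/2$).** *There is $C_0$ with the following property. Let $R\ge1+C_0\delta$, and let $X$ be a solution on $[0,\delta]$ with $\|X\|_R\le\varepsilon$, where $0<\varepsilon\le1/C_\delta$. Then there is a solution $X^+$ on $[0,8\delta]$, equal to $X$ on $[0,\delta/2]$, such that*
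$$\|X^+\|_{R-C_0\delta}\le C_\delta\,\varepsilon^{1/(4\nu)}\ \text{ on }[0,8\delta],\qquad\|X^+\|_{R-C_0\delta}\le C_\delta\,\varepsilon^{3/2}\ \text{ on }[7\delta,8\delta].$$

*Proof.* We pass finitely many times between radii $R'-y$ and admissible radii $\varphi_0(y)-t$. By (F1), each passage costs a factor $C_\delta$ and $O(\delta)$ in $R'$. Taking $C_0$ large covers these losses and keeps every radius nonnegative. We omit the radii from the notation.

*Shear.* Apply Lemma 4 at $\xi=0$, with $\mathbf f'(t,0)$ equal to $e_1$ times a Gevrey cutoff that is supported in $(\delta,7\delta)$ and equals one near $[2\delta,6\delta]$. This gives a parallel flow $S$, supported in $(\delta,7\delta)$ and equal to $(\Theta e_1,0)$ on $[2\delta,6\delta]$, with $\|S\|\le C_\delta$. Every multiple of $S$ solves (3) exactly.

Put $s=\varepsilon^{1/(4\nu)}$, and define
$$\widetilde L=D\mathcal N(sS),\qquad\widetilde Q(Y)=\mathcal N(sS+Y)-\mathcal N(sS)-\widetilde LY .$$
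Then $\widetilde L=L$ on $[0,\delta]$, and $\widetilde L=L_s$ on $[2\delta,6\delta]$. Lemma 1 gives $\|\widetilde L-L\|\le C_\delta s$. Hence $\widetilde L$ has a causal inverse on clamped trajectories, of norm at most $C_\delta$.

*Linear steering.* Let $\chi_1$ be a smooth cutoff equal to one on $[0,\delta/2]$ and zero for $t\ge3\delta/4$. Put
$$Y_1=\chi_1X-\widetilde L^{-1}[L,\chi_1]X ,$$
where the bracket is a commutator. Then $Y_1=X$ on $[0,\delta/2]$, and $\widetilde LY_1\doteq-\chi_1Q(X)$.

Let $\chi_2$ equal one on $[0,2\delta]$ and zero for $t\ge3\delta$. Let $Y_2$ be given by Proposition 2 with $g=[\widetilde L,\chi_2]Y_1$. Then $Y=\chi_2Y_1-Y_2$ equals $X$ on $[0,\delta/2]$, vanishes for $t\ge6\delta$, and satisfies
$$\widetilde LY\doteq-\chi_1Q(X),\qquad\|Y\|\le C_\delta s^{-\nu}\varepsilon=C_\delta\varepsilon^{3/4}.$$

*Nonlinear remainder.* Solve
$$Z=\widetilde L^{-1}\big(\chi_1Q(X)-\widetilde Q(Y+Z)\big)$$
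among trajectories vanishing on $[0,\delta/2]$. For such $Z$, the source also vanishes on that interval. By Lemma 1, the right side is a contraction on a ball of radius $C_\delta\varepsilon^{3/2}$. Now $X^+=sS+Y+Z$ solves (3), and it equals $Z$ on $[7\delta,8\delta]$. ∎

### 6.3 Proof of Theorem 1

**(i) Controllability.** Choose $T_1\in(T',T)$ and $h_1$ with $h<h_1<r+cT_1$. Since $h_1+d>1$, there are $R_1>1$ and an admissible $\varphi_0(y)$ with $\varphi_0(d)=h_1$ and $\varphi_0>R_1-y$ on $[0,1]$. The radius
$$\varphi=(1-t/T_1)\,r+(t/T_1)\,\varphi_0$$
is nonnegative and admissible on $[0,T_1]$. Its speed is $(h_1-r)/T_1<c$. Proposition 3 with $Y=0$ gives an uncontrolled solution with $\|X\|_\varphi\le C\|X_0\|_{\mathcal D_r}$.

Set
$$\delta_j=\delta_1j^{-2},\qquad t_1=T_1-\delta_1,\qquad t_{j+1}=t_j+7\delta_j,\qquad R_{j+1}=R_j-C_0\delta_j .$$
Take $\delta_1$ so small that $t_1>T'$, that $\varphi\ge R_1-y$ on $[t_1,T_1]$, that $8\sum\delta_j<T-T_1$, and that all $R_j>1$. On $[t_1,T_1]$ we then have $\|X\|_{R_1}\le\varepsilon_1:=C\|X_0\|_{\mathcal D_r}$.

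Let $\varepsilon_{j+1}=\varepsilon_j^{4/3}$. Then $|\log\varepsilon_j|$ grows geometrically in $j$, while $\log C_{\delta_j}$ grows polynomially. For small $\varepsilon_1$, it follows that
$$C_{\delta_j}\le\varepsilon_j^{-1/(8\nu)}\qquad\text{for all }j .$$
Apply Proposition 4 successively, starting at the times $t_j$. Step $j$ leaves a solution of norm at most $\varepsilon_{j+1}$, with radius $R_{j+1}-y$, on $[t_{j+1},t_{j+1}+\delta_{j+1}]$. This is the hypothesis of the next step.

We obtain a solution on $[0,t_\infty)$, where $t_\infty=\lim t_j<T$. It equals the result of step $j$ on $[t_j,t_{j+1}+\delta_{j+1}/2]$. These overlapping intervals carry a partition of unity whose derivatives grow polynomially in $j$. The $j$-th piece of the solution therefore has unweighted norm at most
$$C_{\delta_j}\varepsilon_j^{1/(4\nu)}\le\varepsilon_j^{1/(8\nu)}.$$
The pieces are summable in $E(0,T)$. So the solution extends by zero beyond $t_\infty$, with $\|X\|\le C\varepsilon_1^{1/(8\nu)}$.

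Finally, $\mathcal N(X)\in F\subset L^2(0,T;H^{-1}\times L^2)$, and (3) holds for almost every $t$. Hence it holds on $(0,T)$. The control is zero up to $t_1>T'$.

**(ii) Obstruction.** Choose $r_1>r$ and $t_0\in(0,T)$ with
$$ct_0<r_1,\qquad r_1+c(T+t_0)<h,$$
and let $I=[-t_0,T+t_0]$. For small $\delta$, choose a smooth $\Psi(y)\in[0,1]$, equal to one on $[0,d+2\delta]$ and zero on $[1-2\delta,1]$, with $|\Psi'|\le(h-5\delta)^{-1}$. Fix $\delta$ and $\kappa\in(0,c)$ so small that the radii
$$\varphi^-=\big(r_1-\kappa T+(c-\kappa)t\big)\Psi,\qquad\varphi^\theta=\big(r_1-3\kappa T+\theta+(c+\kappa)t\big)\Psi$$
are nonnegative and $\delta$-admissible on $I$ for all
$$0\le\theta\le\theta_*:=3\kappa T+\kappa t_0/4,$$
and that $\theta_*|\Psi'|\le1$.

Let $\xi=Ke_1$ tend to infinity in the lattice of wave vectors. Using Lemma 3, put
$$X^K(t)=e^{-r_1K}\operatorname{Re}\big(e^{\lambda_\xi t+iKx_1}(v_\xi,1)\big).$$
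The states $X^K(0)$ tend to zero in $\mathcal D_{r'}$ for every $r'<r_1$. Suppose a solution satisfies $X(0)=X^K(0)$, $X(T)=0$ and $\|X\|\le\varepsilon_0$. We derive a contradiction for a fixed small $\varepsilon_0$ and all large $K$. Constants below are independent of $K$, $\theta$ and $\varepsilon_0$, and $o(1)$ refers to $K\to\infty$.

*Forward estimate.* Let $\zeta(y)$ equal one near $y=1$ and be supported where $\Psi=0$. Apply Proposition 3 with radius $\varphi^-$ and $Y=(\Pi_\zeta(v-v^0),0)$, where $v^0$ is the velocity of the lift $X^0$. The weight is one on the support of $Y$, so $\|Y\|_{\varphi^-}\le C\varepsilon_0+o(1)$. The resulting solution has the same initial state and control as $X$. By uniqueness with $\varphi=0$, it is $X$. Hence
$$\|X\|_{\varphi^-}\le C\varepsilon_0+o(1).\tag{21}$$

*A family of norms.* Extend $X$ to $I$ by $X^K$ for $t<0$ and by zero for $t>T$, using (F2). Then
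$$LX\doteq-Q(X)+\mathbf 1_{t<0}\,Q(X^K).\tag{22}$$
Let $\|\cdot\|_{(\theta)}$ be the norm on $I$ with exponent $\alpha\varphi^0+\theta\min(\alpha,K)\Psi$, and put $H(\theta)=\|X\|_{(\theta)}$. In this norm, each Fourier coefficient carries one of the radii $\varphi^{\theta'}$ with $0\le\theta'\le\theta_*$.

For $t\le0$, the weighted size of $X^K$ is at most
$$CK^m\exp\big(K(\theta-3\kappa T+\kappa t)\big).\tag{23}$$
Since $\varphi^0\le\varphi^-$ on $[0,T]$, (21) and (23) give $H(0)\le C\varepsilon_0+o(1)$. For fixed $K$ the additional exponent is bounded in $\xi$, so $H$ is finite and continuous on $[0,\theta_*]$.

*Backward estimate.* Let $\chi(t)$ vanish near $-t_0$ and equal one for $t\ge-3t_0/4$. Write $X=X'+X''$, where
$$X''=(1-\chi)X+\chi\,(\Pi_\zeta v,0).$$
The first term involves only $X^K$ on $[-t_0,-t_0/2]$, where (23) is $o(1)$. The second is supported where the weight is one. Thus $\|X''\|_{(\theta)}\le C\varepsilon_0+o(1)$, and the same bound holds for $LX''$.

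Apply Lemma 1(ii) with radius $\varphi^0$ on $[-t_0,0]$. By (23), the last term of (22) satisfies
$$\|\mathbf 1_{t<0}Q(X^K)\|_{(\theta)}\le CK^me^{(\theta_*-6\kappa T)K}=o(1).$$
By Lemma 1(i), $\|Q(X)\|_{(\theta)}\le CH(\theta)^2$ whenever $H(\theta)$ is below a fixed constant $\varepsilon_*$.

The trajectory $X'$ is clamped and supported in a fixed compact part of the interior of $I$. Each radius has speed $c+\kappa$, so Proposition 1(ii) estimates its coefficients with $\alpha\ge\alpha_0$. On the remaining coefficients, the norm is equivalent to the unweighted one. We obtain
$$H(\theta)\le C\big(\varepsilon_0+o(1)+H(\theta)^2\big)\qquad\text{whenever }H(\theta)\le\varepsilon_* .$$
Decrease $\varepsilon_*$ so that $C\varepsilon_*\le\frac12$. Then take $\varepsilon_0$ small and $K$ large. We have $H(0)<\varepsilon_*$, and the inequality excludes the value $H(\theta)=\varepsilon_*$. By continuity, $H(\theta_*)<\varepsilon_*$.

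On the other hand, $H(\theta_*)$ controls the weighted trace of $\eta_\xi$ at $t=0$. This gives
$$CH(\theta_*)\ge e^{K(r_1+\kappa t_0/4)}|\eta_\xi(0)|=\tfrac12e^{\kappa t_0K/4}\to\infty,$$
a contradiction. ∎

## 7. Conclusions

Near the parallel flow, the control time is set by the analyticity of the interface. Capillarity widens its strip of analyticity at speed $c$, and the wall can finish the work in an arbitrarily short time once the radius exceeds $h$. Inertia, shear and gravity affect how small the disturbance must be, but they do not change the time. Without surface tension, where short waves can be unstable [13], initial analyticity with radius above $h$ still suffices.

The theorem does not decide the borderline case $r+cT=h$, the converse when $\sigma=0$, or whether trajectories that leave a neighborhood of the equilibrium can be faster. It also does not treat fixed flux, for which the linearized mean flow can have uncontrollable modes [14, Proposition 7].

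## Appendix A. Proofs of Supporting Results

### A.1 Nonlinear estimate

*Proof of Lemma 1.* Let $\mathcal V$, $\mathcal H$, $\mathcal L$ be the weighted scalar spaces defined by (5) with the profile norms $|\cdot|_1$, $L^2$, $L^1$, respectively. We claim that
$$\mathcal V\cdot\mathcal V\subset\mathcal V,\qquad\mathcal V\cdot\mathcal H\subset\mathcal H,\qquad\mathcal V\cdot\mathcal L\subset\mathcal L,\qquad\mathcal H\cdot\mathcal H\subset\mathcal L,\tag{24}$$
with constants $B^m$.

*Products.* The corresponding inequalities for profiles follow from (4) and the subadditivity of $\Lambda$. Consider an interaction $(\tau,\xi)=(\tau',\xi')+(\tau'',\xi'')$ with $|\xi''|\le|\xi'|$. We have
$$\langle\xi\rangle^5\varpi^{2/3}\le C\langle\xi'\rangle^5\big(\varpi'^{\,2/3}+\varpi''^{\,2/3}\big),$$
and $\varpi^{-2/3}$ is bounded in $L^2(d\tau)$. Young's inequality in $\tau$ and then in $\xi$ proves (24) for $\varphi=0$. Since $\sum\langle\xi\rangle^{-4}<\infty$, three powers of $\langle\xi''\rangle$ are left unused.

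With the weight, this interaction is multiplied by $e^{-\beta\varphi}$, where
$$0\le\beta=|\xi'|+|\xi''|-|\xi|\le2|\xi''| .$$
As $\varphi\ge0$, this function has an extension that is compactly supported in time and has $C^3$ norm at most $B^m\langle\xi''\rangle^3$. By Young's inequality, it multiplies each of the three spaces with that norm, up to a factor $B^m$. This proves (24). The function $\min(|\xi|,K)$ is also subadditive with defect at most $2|\xi''|$, so the same proof covers the truncated exponent.

*Structure of $\mathcal N$.* The profile $\chi_0(\langle\xi\rangle(y-d))$ has $L^2$ norm $O(\langle\xi\rangle^{-1/2})$. On its support, $e^{\alpha(\varphi(t,y)-\varphi(t,d))}$ satisfies the hypothesis of (F1). Hence $\|X\|_\varphi$ bounds $v$, $\bar\eta$, $a$ in $\mathcal V$, and $\partial_t\bar\eta$, $\partial_ta$ in $\mathcal H$.

Constants and $W$ belong to $\mathcal V$, and $\nabla\mathcal V\subset\mathcal H\subset\mathcal L$. The geometric coefficients in (2) are analytic functions of $a$. By (24) and their power series,
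$$\mathcal M(X)=\rho\,\partial_tf_1+\operatorname{div}f_2+f_3+(\operatorname{div}_xf_4+f_5)\big|_{y=d}\,\delta_de_n,$$
where $f_1,f_4,f_5\in\mathcal V$, $f_2\in\mathcal H$ and $f_3\in\mathcal L$ depend analytically on $X$. Here $f_1=JA^{\mathsf T}AV$. By $|\tau|\le\Lambda^2$ and (4), each term is bounded in the source norm. The kinematic component is linear, and it is bounded by (4).

If $Y\in E_0^\varphi$, every difference $f_i(X+Y)-f_i(X)$ vanishes at the left endpoint. It therefore extends by zero by (F2). For $f_3$, first embed $L^1$ in the dual of $H_0^1$ normed by $\langle\xi\rangle\|w\|_{L^2}+\|w'\|_{L^2}$. This proves the analyticity statements in (i), and Cauchy's inequalities give (6).

*Sharp cutoffs.* For (ii), integrate (2) by parts in each layer. This gives $\mathcal M(X)=f+j\,\delta_d$, with $f\in H^1(I;L^2)$ and $j\in H^1(I)$ for each $\xi$. Run the product argument above in spaces of integer order in $(t,y)$. Forming $a$ costs at most three powers of $\langle\xi\rangle$, and the further derivatives cost two. Thus $f$ and $j$, with at least six weighted derivatives in $x$, depend analytically on $X$ in the norm $\|\cdot\|_\varphi^+$. They vanish at $X=0$. By (4),
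$$\varpi^{2/3}|f+j\,\delta_d|_{-1}\le C\varpi^{5/12}\big(\|f\|_{L^2}+|j|\big).$$
Now (F3) proves the first bound. Subtracting the linear parts of $f$ and $j$ proves the second. ∎

### A.2 Time-dependent radius

*Proof of Proposition 1.* *Separated radii.* Suppose $\varphi=\varphi_0(y)+c't$. If $c'<c$, the half-plane $\operatorname{Re}\lambda\ge\gamma-c'\alpha$ satisfies (9) for a suitable $B$. Extend $g$ to the right and invert $L$ by the Laplace transform. Plancherel's theorem and (10) give (15), since $e^{\pm\gamma t}$ are bounded multipliers on $I$. For $c'=-1$ and $|I|\le1$, the constant is $C_\delta$.

Causality follows from the Paley–Wiener theorem. It implies uniqueness on $I$, by applying it to a compactly supported clamped extension of a homogeneous solution.

For either sign of $c'-c$ and $\alpha\ge\gamma$, the line $\operatorname{Re}\lambda=-c'\alpha$ satisfies (9). So (15) holds on the whole time axis for these coefficients.

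*Freezing.* For general $\varphi$, replace $t$ in $\varphi-c't$ by a smooth function that equals $t$ on $I$ and is locally constant outside a small neighborhood of $I$. The extended radius is $\delta/2$-admissible at every time, and $\varphi-c't$ is independent of $t$ for large $|t|$. We prove (15) on $\mathbb R$ for a clamped coefficient of finite weighted norm and large $\alpha$.

Take a finite partition of unity in time. Two members are supported where $\varphi-c't$ is independent of $t$, and the others in intervals of length $\Delta$. For a member $\chi$ and a point $\bar t$ of its support, put
$$\bar\varphi=\varphi(\bar t,y)+c'(t-\bar t),\qquad\theta=\varphi-\bar\varphi .$$
Then $\theta$ vanishes at $t=\bar t$ and near $y=d$. For the two unbounded members it vanishes on the support of $\chi$.

Apply the separated estimate with radius $\bar\varphi$ to $\chi(\Pi_{e^{\alpha\theta}}v,\eta)$. To compute its source, test the equation for $X$ against $\chi\Pi_{e^{\alpha\theta}}w$. Observe that
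$$\Pi_{e^{\alpha\theta}}=e^{\alpha\theta}(I+\theta_y\mathsf N),\qquad\mathsf Nv=iv_n(\xi,0)/\alpha .$$
Put $\tilde v=e^{\alpha\varphi}v$ and $\mathcal S_\varphi=e^{\alpha\varphi}\mathcal Se^{-\alpha\varphi}$. The weighted error produced by the Stokes part is
$$\mathcal S_{\bar\varphi}(I+\theta_y\mathsf N)\chi\tilde v-\chi(I+\theta_y\mathsf N^*)\mathcal S_\varphi\tilde v .\tag{25}$$

Conjugation replaces $\partial_t$ and $\partial_y$ by $\partial_t-\alpha\varphi_t$ and $\partial_y-\alpha\varphi_y$. The terms of (25) are therefore of two kinds.

- Terms of the first kind act on $\chi\tilde v$ and contain a factor $\theta_y$. On the support of $\chi$, this factor is $\Delta$ times a uniformly smooth function of $((t-\bar t)/\Delta,y)$. By (F1), its multiplier norm is $O(\Delta)$ when $\alpha\ge1/\Delta$.
- Terms of the second kind are bounded multiples of $\alpha\theta_t\chi\tilde v$ or $\chi'\tilde v$. Their source norm is at most $C(\Delta)\alpha^{-1}\|X\|_\varphi$.

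The last bound also holds for $\chi'\eta$ and, by (8) and (F1), for the terms from $L^1$. The capillary terms cancel because $\theta=0$ near $d$. Consequently
$$\|\chi X\|_\varphi\le C(\Delta)\|g\|_\varphi+C\Delta\|\chi X\|_\varphi+C(\Delta)\alpha^{-1}\|X\|_\varphi .$$
Choose $\Delta$ small, sum over $\chi$, and take $\alpha\ge\alpha_0$ large. This proves (15) on $\mathbb R$.

Part (ii) follows by extending $X$ by zero and cutting off $g$ outside the given compact interval. For (i) and $\alpha\ge\alpha_0$, the causal solution has finite weighted norm, since for fixed $\xi$ the weight is equivalent to $e^{\alpha c't}$. The estimate on $\mathbb R$ therefore applies to it. For the finitely many remaining $\xi$, use the separated case and equivalence of the weights on $I$. ∎
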